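\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\tgrad}{\tilde{\mathbf{h}}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\normsq}[1]{\Vert #1 \Vert^2}
\newcommand{\ip}[1]{\langle #1 \rangle}
\newcommand{\avg}{{\textstyle\frac{1}{N}\sum_{n=1}^N}\,}

\begin{document}

\title{A Simpler Convergence Proof for\\ Federated Learning with Flexible Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
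\maketitle

\begin{abstract}
FlexFL is a federated learning (FL) algorithm, due to Wang, Perazzone, Ji, and Chan, in which clients compute with adjustable probabilities and messages in both directions may be compressed arbitrarily. Its main guarantee is a convergence bound for non-convex objectives. The existing proof treats the mean and the second moment of the aggregated gradient separately, and it controls them through a series of norm inequalities. In this paper, we give a simpler proof. A weighted Cauchy--Schwarz inequality, applied before any expectation is taken, bounds the progress of an iteration by an average of one quadratic function over the clients. Client sampling enters this average only through factors of mean one, so it drops out, and the variance identity then accounts for both gradient noise and data heterogeneity. The argument proves the original theorem in full, with twice the admissible learning rate and half the noise term.
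\end{abstract}

\section{Introduction}

In federated learning (FL), clients train a common model on data that stay on their own devices~\cite{mcmahan}. When resources are scarce, a client may have to skip some computations or postpone part of a transmission. The FlexFL algorithm of Wang et al.~\cite{flexfl} permits both, and it also lets the server postpone part of its broadcast. Theorem~1 of~\cite{flexfl} quantifies what these choices cost in convergence, and the control algorithm of that paper is designed around this bound.

The proof in~\cite{flexfl} is elementary, but one of its early steps creates work for the later ones. It bounds the second moment of the aggregated gradient by Jensen's inequality with equal weights. After the expectation, each squared local gradient is weighted by the inverse of that client's computation probability. Under these unequal weights, the local gradients no longer average to the global gradient, so further inequalities are needed to relate the two. This suggests a question: \textit{Can client sampling be removed from the analysis before the gradients are examined at all?}

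We show that it can, by using the inverse probabilities themselves as the weights. This paper makes the following contributions.
\begin{enumerate}
\item We give a self-contained proof of the FlexFL convergence theorem, in which the separate first- and second-moment estimates are replaced by the expectation of a single quadratic function.
\item We obtain a stronger statement at no extra cost. The learning rate may be twice as large, the noise term is halved, and heterogeneity need only be bounded on average over the clients.
\item We show that changing one line of the proof gives the largest range of learning rates that is possible under these assumptions.
\end{enumerate}

\section{Related Works}

Storing untransmitted updates for later use is known as error feedback~\cite{seide}. It is usually analyzed through a virtual sequence that adds the stored updates back to the model~\cite{stich2018,karimireddy,stich2020}, an idea rooted in perturbed iterate analysis~\cite{mania}. A version with residuals at both the clients and the server appears in~\cite{tang}. The arguments closest to ours are the appendix of~\cite{flexfl} and the non-convex descent analysis of Stich and Karimireddy~\cite{stich2020}. From them we take the virtual sequence, the comparison of its gradient with the gradient at the actual model, and the final summation. The framework of~\cite{stich2020} assumes a mean and a second-moment bound for the gradient estimator, so a proof through it would still have to derive both for FlexFL.

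Weighting by inverse probabilities goes back to Horvitz and Thompson~\cite{ht}. Moment bounds for the resulting gradient estimators are given in~\cite{khaled,chen}, and~\cite{chen} also uses the averaged heterogeneity condition that we adopt. Bounding a sampled step by a sum with one term per sampled index is familiar from separable overapproximation in coordinate descent~\cite{qu}. Our key inequality is an elementary bound of this kind that holds for every outcome.

Other analyses cover time-varying participation without compression~\cite{perazzone2022,perazzone2025}, uniform participation under weaker noise conditions~\cite{abc}, and tight rates for error feedback with strongly convex objectives~\cite{thomsen}. They concern different statements. The only earlier proof of the FlexFL theorem that we know of is the one in~\cite{flexfl}.

\section{Federated Learning and FlexFL}

\subsection{Federated Learning Objective}

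There are $N$ clients, and client $n$ holds a differentiable loss $F_n:\mathbb{R}^d\to\mathbb{R}$. Together they seek to minimize
\begin{equation}
f(\bx) := \avg F_n(\bx),
\end{equation}
whose infimum $f^*$ is assumed to be finite.

\subsection{FlexFL Algorithm}

\subsubsection{Computation and Communication}
FlexFL~\cite[Algorithm~1]{flexfl} maintains a model $\bx_t$, client residuals $\be_t^n$, and a server residual $\br_t$, with $\be_0^n=\br_0=\mathbf{0}$. We regard $\bx_0$ as fixed, conditioning on it if it is random. In iteration $t$, client $n$ draws $I_t^n\sim\mathrm{Bernoulli}(q_t^n)$, where $q_t^n\in(0,1]$. Its stochastic gradient $\bg_t^n:=\bg_n(\bx_t)$ is scaled by
\begin{equation}
w_t^n := I_t^n/q_t^n ,
\end{equation}
so it need not be evaluated when $I_t^n=0$. The client uploads a vector $\bv_t^n$, and the server broadcasts a vector $\bu_t$. With learning rate $\eta>0$, the updates are
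\begin{align}
\be_{t+1}^n &= \be_t^n-\eta w_t^n\bg_t^n-\bv_t^n, \label{eq:client}\\
\br_{t+1} &= \br_t+\avg\bv_t^n-\bu_t, \label{eq:server}\\
\bx_{t+1} &= \bx_t+\bu_t. \label{eq:model}
\end{align}
No condition is placed on the messages $\bv_t^n$ and $\bu_t$.

\subsubsection{Randomness}
The probabilities $q_t^n$ may depend on the past. We write $\E_t$ for expectation given the history up to and including the choice of $q_t^1,\ldots,q_t^N$. As in the proof in~\cite{flexfl}, the draws of iteration $t$ are fresh. That is, given this history, $I_t^n$ has mean $q_t^n$ and is independent of $\bg_t^n$, and $\bg_t^n$ obeys \eqref{eq:noise} below at $\bx=\bx_t$. Draws at different clients may be dependent.

\subsection{Convergence Analysis}

\begin{assumption}
\label{as:main}
There are constants $L>0$ and $\sigma,\epsilon\geq 0$ with the following properties for every $n$, $\bx$, and $\by$.
\begin{itemize}
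\item Smoothness:
\begin{equation}
\norm{\nabla F_n(\bx)-\nabla F_n(\by)}\leq L\norm{\bx-\by}. \label{eq:lip}
\end{equation}
\item Gradient noise: $\E[\bg_n(\bx)]=\nabla F_n(\bx)$ and
\begin{equation}
\E\big[\normsq{\bg_n(\bx)-\nabla F_n(\bx)}\big]\leq\sigma^2. \label{eq:noise}
\end{equation}
\item Data heterogeneity:
\begin{equation}
\avg\normsq{\nabla F_n(\bx)-\nabla f(\bx)}\leq\epsilon^2. \label{eq:div}
\end{equation}
\end{itemize}
\end{assumption}

We measure the skipped computation and the postponed communication in iteration $t$ by
\begin{equation*}
Q_t:=\avg\tfrac{1}{q_t^n},\qquad R_t:=\normsq{\br_t}+\avg\normsq{\be_t^n}.
\end{equation*}
The main result is stated next and proved in the appendix.

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{as:main} hold, let $Q_t\leq p$ for all $t$, and let $\eta\leq\frac{1}{2Lp}$. Then, for every $T\geq1$, FlexFL satisfies
\begin{align}
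&\frac1T\sum_{t=0}^{T-1}\E\big[\normsq{\nabla f(\bx_t)}\big]
\leq\frac{4(f(\bx_0)-f^*)}{\eta T}\nonumber\\
&\quad+\frac{4L^2}{T}\sum_{t=0}^{T-1}\E[R_t]
+\frac{2\eta L(\epsilon^2+\sigma^2)}{T}\sum_{t=0}^{T-1}\E[Q_t].
\label{eq:main}
\end{align}
\end{theorem}

Theorem~1 of~\cite{flexfl} requires $\eta\leq\frac{1}{4Lp}$ and bounds every summand of \eqref{eq:div} by $\epsilon^2$. Its conclusion is \eqref{eq:main} with $4$ in place of the coefficient $2$ in the last term. It is therefore contained in Theorem~\ref{thm:main}.

\subsubsection*{Insights}
The key step is inequality \eqref{eq:key} in the appendix. It says that, for every outcome, the loss along the virtual sequence increases by at most
\begin{equation*}
\tfrac{\eta}{2}\cdot\avg w_t^n\,\phi(\bg_t^n),
\end{equation*}
where the quadratic function $\phi$ is the same for all clients. This has three consequences. \textit{1)}~The linear and quadratic terms carry the \textit{same} factor $w_t^n$, so they are handled together. The only moment of the sampling that we use is $\E_t[w_t^n]=1$, and we compute no moment of the aggregated gradient. \textit{2)}~After the expectation, the clients have \textit{equal} weights, so their gradients average to $\nabla f$. Heterogeneity is then a variance, and the identity that handles gradient noise handles it too. \textit{3)}~The form of the last term of \eqref{eq:main} is explained: it comes from the leading coefficient $\eta LQ_t$ of $\phi$ times the total variance $\epsilon^2+\sigma^2$.

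For a concrete comparison, set aside the hypotheses, the smoothness bound, and the final summation, which both proofs use. The proof in~\cite{flexfl} then makes six estimates: Jensen's inequality for the gradients, Young's inequality for the inner product, a two-term split of the residual, Jensen's inequality for the client residuals, a two-term split of each local gradient, and a rounding up of $2\epsilon^2+\sigma^2$. Ours makes three: two uses of Cauchy--Schwarz and one completed square, which plays the role of Young's inequality. In exchange, we use the variance identity twice rather than once.

\subsection{Range of Learning Rates}

The following by-product of the proof is not needed for Theorem~\ref{thm:main}.

\begin{corollary}
\label{cor:range}
Let Assumption~\ref{as:main} hold, let $Q_t\leq p$ for all $t$, and put $\kappa:=2-\eta Lp$. If $\kappa>0$, then \eqref{eq:main} holds with its numerical coefficients $4,4,2$ replaced by $4/\kappa,\,8/\kappa^2,\,2/\kappa$. If $\kappa\leq0$, no coefficients independent of $T$ make it hold in general.
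\end{corollary}

\begin{proof}
We use the notation of the appendix, where the upper bound on $\eta$ enters only in \eqref{eq:square}. For $\kappa>0$, replace that line by
\begin{align*}
\phi(\bh)&\leq-\kappa\normsq{\bh}+2\ip{\bh-\tgrad,\bh}\\
&\leq-\tfrac{\kappa}{2}\normsq{\bh}+\tfrac{2}{\kappa}\normsq{\bh-\tgrad}
\leq-\tfrac{\kappa}{2}\normsq{\bh}+\tfrac{4L^2}{\kappa}R_t ,
\end{align*}
and sum as before with $\Delta_t/\kappa$ in place of $\Delta_t$.

For $\kappa\leq0$, take $N=d=1$, $f(x)=Lx^2/2$, $x_0=1$, $q_t^1=1/p$, and exact gradients. Transmit every update in full, so that $R_t=\epsilon=\sigma=0$. Then $x_{t+1}=(1-\eta Lw_t^1)x_t$, and
\begin{equation*}
\E[x_{t+1}^2]=(1-\eta L\kappa)\,\E[x_t^2]\geq\E[x_t^2].
\end{equation*}
The left side of \eqref{eq:main} is thus at least $L^2$, whereas the right side tends to zero as $T\to\infty$.
\end{proof}

\section{Conclusion}

We have given a simpler proof of the convergence theorem for FlexFL. It keeps the standard virtual sequence and changes the one-step estimate. Using the inverse probabilities as weights in the Cauchy--Schwarz inequality makes that estimate linear in the sampling factors, which reduces it to the mean of one quadratic function. Since fewer inequalities are used, the constants improve as well. The estimate does not involve the form of the messages, so it may also be useful for other methods that combine error feedback with non-uniform participation.

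\section*{Appendix: Proof of Theorem~\ref{thm:main}}

We use three textbook facts. By \eqref{eq:lip}, $\nabla f$ is $L$-Lipschitz, and integrating it along a segment gives~\cite[Lemma~1.2.3]{nesterov}
\begin{equation}
f(\by+\bz)-f(\by)\leq\ip{\nabla f(\by),\bz}+\tfrac{L}{2}\normsq{\bz}.
\label{eq:smooth}
\end{equation}
The Cauchy--Schwarz inequality for weights $c_i\geq0$, and the variance identity for a square-integrable random vector $\bz$, read
\begin{align}
\textstyle\normsq{\sum_i c_i\bz_i}&\textstyle\leq\big(\sum_i c_i\big)\sum_i c_i\normsq{\bz_i},
\label{eq:cs}\\
\E\big[\normsq{\bz}\big]&=\normsq{\E[\bz]}+\E\big[\normsq{\bz-\E[\bz]}\big].
\label{eq:var}
\end{align}

Let $\tx_t:=\bx_t+\br_t+\avg\be_t^n$, so that $\tx_0=\bx_0$. The messages in \eqref{eq:client}--\eqref{eq:model} cancel in this sum, which leaves $\tx_{t+1}-\tx_t=-\eta\cdot\avg w_t^n\bg_t^n$. Apply \eqref{eq:cs} to the vectors $I_t^n\bg_t^n$ with weights $\frac{1}{Nq_t^n}$, and to $\br_t,\be_t^1,\ldots,\be_t^N$ with weights $1,\frac1N,\ldots,\frac1N$. As $I_t^n\in\{0,1\}$, we get
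\begin{align}
\normsq{\tx_{t+1}-\tx_t}&\leq\eta^2Q_t\cdot\avg w_t^n\normsq{\bg_t^n},
\label{eq:step}\\
\normsq{\tx_t-\bx_t}&\leq2R_t.
\label{eq:gap}
\end{align}

Fix $t$, write $\bh:=\nabla f(\bx_t)$, $\tgrad:=\nabla f(\tx_t)$, $\theta:=\eta LQ_t$, and let $\phi(\bz):=\theta\normsq{\bz}-2\ip{\tgrad,\bz}$. All of these are fixed under $\E_t$. By \eqref{eq:smooth} and \eqref{eq:step}, every outcome satisfies
\begin{equation}
\tfrac{2}{\eta}\big(f(\tx_{t+1})-f(\tx_t)\big)\leq\avg w_t^n\,\phi(\bg_t^n).
\label{eq:key}
\end{equation}
Under $\E_t$, the factor $w_t^n$ has mean one and is independent of $\bg_t^n$. By \eqref{eq:var}, the mean of $\phi$ equals its value at the mean plus $\theta$ times the variance. Using this for the noise \eqref{eq:noise}, and then for the uniform average over clients \eqref{eq:div}, gives
\begin{align}
\tfrac{2}{\eta}\E_t\big[f(\tx_{t+1})-f(\tx_t)\big]
&\leq\avg\E_t\big[\phi(\bg_t^n)\big]\nonumber\\
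&\leq\avg\phi\big(\nabla F_n(\bx_t)\big)+\theta\sigma^2\nonumber\\
&\leq\phi(\bh)+\theta(\epsilon^2+\sigma^2).
\label{eq:mean}
\end{align}
Since $\theta\leq\frac12$, adding $\normsq{\tgrad}$ to complete the square and using the Lipschitz property with \eqref{eq:gap} yields
\begin{equation}
\phi(\bh)+\tfrac12\normsq{\bh}\leq\normsq{\bh-\tgrad}\leq2L^2R_t.
\label{eq:square}
\end{equation}
With $\Delta_t:=\frac4\eta(f(\tx_t)-f^*)$, \eqref{eq:mean} and \eqref{eq:square} combine into
\begin{align*}
&\E_t[\Delta_{t+1}]+\normsq{\nabla f(\bx_t)}\\
&\qquad\leq\Delta_t+4L^2R_t+2\eta L(\epsilon^2+\sigma^2)Q_t .
\end{align*}
Every term is non-negative, so we may take total expectations and chain these inequalities over $t=0,\ldots,T-1$ without any integrability condition. Dropping $\E[\Delta_T]$ and dividing by $T$ gives \eqref{eq:main}.\qed

\end{document}
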